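\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}

\title{\sffamily A short convergence proof for Gaussian smoothing gradient descent (GSmoothGD)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives short, self-contained proofs of the convergence theorems of Starnes, Dereventsov, and Webster for gradient descent with a varying Gaussian smoothing radius.
Every comparison of function values at two radii follows from one fact: an even convex function of a real variable is nondecreasing on $[0,\infty)$.
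The convex theorem then takes two inequalities and one telescoping sum.
It is obtained at full strength, and for any symmetric smoothing distribution with the same second moment.
The non-convex theorem is false as printed, because its proof loses a factor of two.
We give a counterexample and prove the corrected statement, with the factor $(d+6)^3$ reduced to $20d$.
The Monte Carlo theorem follows from the same tools, without its term in $(d+6)^3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We are concerned with the problem
\begin{equation}
    \min_{x\in\R^d} f(x)
\end{equation}
for an objective with Lipschitz gradient.
One way to suppress small oscillations of $f$ is to average it.
Let $u$ have density $\pi^{-d/2}e^{-\|u\|^2}$ on $\R^d$, and put
\begin{equation}
\label{eq:smoothing}
    f_\sigma(x)=\E f(x+\sigma u),\qquad\text{so that } f_0=f.
\end{equation}
Given a starting point $x_0$, a step size $t>0$, and positive radii $\sigma_1,\sigma_2,\dots$, Gaussian smoothing gradient descent (GSmoothGD) is the iteration
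\begin{equation}
\label{eq:gsgd}
    x_i=x_{i-1}-t\,\nabla f_{\sigma_i}(x_{i-1}),\qquad i\ge1.
\end{equation}
Starnes, Dereventsov, and Webster~\cite{SDW} analyzed \eqref{eq:gsgd} with no monotonicity assumption on the radii.
Their main results are a last-iterate bound for convex $f$ \cite[Theorem~3.1]{SDW} and a gradient bound for non-convex $f$ \cite[Theorem~3.3]{SDW}.
They also treat a Monte Carlo version \cite[Theorem~4.2]{SDW}.

What separates \eqref{eq:gsgd} from ordinary gradient descent is that the objective changes at each step.
We control this change by convexity alone.
The smoothing of a convex function grows with the radius, and applying this to $\frac L2\|\cdot\|^2\pm f$ shows how fast $f_\sigma$ can move.

\subsection{Paper organization}

Earlier work is reviewed next.
Section~\ref{sec:background} states the one lemma that we need.
Sections~\ref{sec:convex} and~\ref{sec:nonconvex} treat convex and non-convex objectives, Section~\ref{sec:mc} treats sampled gradients, and Section~\ref{sec:conclusions} concludes.
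The lemma is proved in Appendix~\ref{app:background} and the theorems in Appendix~\ref{app:main}.

\subsection{Related works}

Two lines of research bear on this note, one on smoothing and one on proofs for gradient descent.
They are cited for credit, and none of their results is assumed.

\subsection*{Connections to randomized smoothing}

The basic estimates for Gaussian smoothing at a fixed radius are due to Nesterov and Spokoiny~\cite{NS}.
Our second-moment estimate for sampled gradients is their computation, carried out with exact Gaussian moments.
Iwakiri, Wang, Ito, and Takeda~\cite{IWIT} let the radius decrease within a single loop.
That the smoothing of a convex function grows with the radius is a classical fact about the convex order.
Duchi, Bartlett, and Wainwright~\cite{DBW} use it to handle nonincreasing radii.
A bound of order $L\sigma\sqrt d$ on $\|\nabla f_\sigma-\nabla f\|$ appears in Berahas, Cao, Choromanski, and Scheinberg~\cite{BCCS}.
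Recently, Miasojedow and Zakrzewski~\cite{MZ} obtained last-iterate bounds for varying radii and a compactly supported kernel, under the Polyak--\L{}ojasiewicz condition.

\subsection*{Connections to potential functions and inexact gradients}

The quantity $i\,(f(x_i)-f(\xs))+\|x_i-\xs\|^2/(2t)$ is the standard potential for gradient descent; see Bansal and Gupta~\cite{BG} and d'Aspremont, Scieur, and Taylor~\cite[Section~4.2.2]{AST}.
We use it with $f_{\sigma_i}(x_i)$ in place of $f(x_i)$.
The descent inequality for a biased gradient, which appears below as \eqref{eq:biased}, is also standard; see Ajalloeian and Stich~\cite{AS} and the survey~\cite{BCS}.

The closest work is \cite{SDW} itself, so we say precisely what changes.
The convex theorem there rests on four lemmas \cite[Lemmas~2.5, 2.7, 2.8, 2.10]{SDW}.
Two radii are compared by proving the Gaussian semigroup identity $(f_\sigma)_\tau=f_{\sqrt{\sigma^2+\tau^2}}$, through a change of variables in $\R^{2d}$, and then integrating a Taylor remainder of $f_\sigma$.
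The rate is derived first for an average of function values, and a second summation transfers it to the last iterate.
The later analyses known to us keep this route: \cite{SW} imports the comparison of radii, and \cite{SZRW} adapts the argument to anisotropic Gaussians.
Here the semigroup identity is not used at all.
One observation gives $f\le f_\sigma$, the approximation error, and the cost of moving the radius up or down, and the last iterate is bounded directly.
For the non-convex and sampled results, we also avoid the two results that \cite{SDW} imports from \cite[Lemma~4, Theorem~4]{NS}.

\section{Background and preliminaries}
\label{sec:background}

In all that follows, $f:\R^d\to\R$ is \emph{$L$-smooth} for some $L>0$, meaning that $\nabla f$ exists and is $L$-Lipschitz.
Thus $\nabla f$ grows at most linearly and $f$ at most quadratically, so \eqref{eq:smoothing} is finite.
We write $s_+=\max(0,s)$.
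The vector $u$ is symmetric with $\E\|u\|^2=d/2$, and we set
\[
    c=\frac L2\,\E\|u\|^2=\frac{Ld}{4}.
\]

Integrating $\nabla f$ along a segment gives the usual inequality
\[
    |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2.
\]
Translate both $x$ and $y$ by $\sigma u$ and take expectations.
The remainder is still quadratic, so $f_\sigma$ is differentiable with $\nabla f_\sigma(x)=\E\nabla f(x+\sigma u)$, and
\begin{equation}
\label{eq:taylor}
    |f_\sigma(y)-f_\sigma(x)-\langle\nabla f_\sigma(x),y-x\rangle|\le\frac L2\|y-x\|^2
    \qquad(\sigma\ge0).
\end{equation}
If $f$ is convex, then so is $f_\sigma$, being an average of translates of $f$.

\begin{lem}[Changing the radius]
\label{lem:radius}
For $0\le\sigma\le\tau$ we have $|f_\tau-f_\sigma|\le c\,(\tau^2-\sigma^2)$ on $\R^d$.
If $f$ is convex, then also $f_\sigma\le f_\tau$.
\end{lem}

\section{Convergence of GSmoothGD}
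\label{sec:gsgd}

In this section $(x_i)$ is generated by \eqref{eq:gsgd}, the radii are arbitrary, and $k\ge1$.

\subsection{Convergence for convex functions}
\label{sec:convex}

The following is the main theorem.
It implies \cite[Theorem~3.1]{SDW}, which has the same hypotheses and is stated with the larger weight $i$ in place of $i-1$.

\begin{thm}[Convex objectives]
\label{thm:convex}
Let $f$ be convex and $L$-smooth, let $\xs$ be a minimizer of $f$, and let $0<t\le1/L$. Then
\begin{equation}
\label{eq:convex}
    f(x_k)-f(\xs)\le\frac{\|x_0-\xs\|^2}{2tk}
    +\frac{Ld}{4k}\left(\sum_{i=1}^k\sigma_i^2
    +\sum_{i=2}^k(i-1)\,(\sigma_i^2-\sigma_{i-1}^2)_+\right).
\end{equation}
\end{thm}

\subsection{Convergence for non-convex functions}
\label{sec:nonconvex}

Abbreviate
\[
    D=f_{\sigma_1}(x_1)-f_{\sigma_{k+1}}(x_{k+1}),\qquad
    V=\sum_{i=1}^k|\sigma_{i+1}^2-\sigma_i^2|,\qquad
    S=\sum_{i=1}^k\sigma_{i+1}^2 .
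\]
For $0<t\le1/L$, \cite[Theorem~3.3]{SDW} asserts the case $\alpha=\frac12$ of
\begin{equation}
\label{eq:printed}
    \min_{1\le i\le k}\|\nabla f(x_i)\|^2
    \le\frac{4D}{tk}+\alpha\,\frac{Ld\,V}{tk}+\frac{L^2(d+6)^3S}{4k}.
\end{equation}
The proof there doubles an inequality but does not double its term in $V$, so the value it supports is $\alpha=1$.
The doubled coefficient is also the one found in \cite[Theorem~3.2]{SZRW}.
No other proof can give $\alpha=\frac12$ in general.

\begin{example}
\label{ex:counter}
Let $d=k=L=1$, $f(x)=\cos x$, and $x_0=0$.
Then $f_\sigma(x)=e^{-\sigma^2/4}\cos x$, so every iterate is $0$ and the left side of \eqref{eq:printed} vanishes.
Take $\sigma_1=1$, $\sigma_2=\frac12$, and $t=\frac1{100}$.
Then $D=e^{-1/4}-e^{-1/16}<-0.16$, $V=\frac34$, and $S=\frac14$.
For $\alpha=\frac12$, the right side is less than $-64+37.5+21.5<0$.

In fact every $\alpha<1$ fails.
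With $\sigma_1=s$ and $\sigma_2=s/2$ we have $D/V\to-\frac14$ as $s\to0$.
Fix $s$ with $4D+\alpha V<0$, and let $t\to0$.
\end{example}

We prove two bounds.
The first does not involve the variation $V$, and the second is written in the quantities of \eqref{eq:printed}.

\begin{thm}[Non-convex objectives]
\label{thm:nonconvex}
Let $f$ be $L$-smooth and $0<t\le1/L$. Then
\begin{align}
    \sum_{i=1}^k\|\nabla f(x_i)\|^2
    &\le\frac{2\,(f(x_1)-f(x_{k+1}))}{t}+\frac{L^2d\,S}{2},
    \label{eq:nc1}\\
    \sum_{i=1}^k\|\nabla f(x_i)\|^2
    &\le\frac{2D}{t}+\frac{Ld\,V}{2t}+\frac{5L^2d\,S}{2}.
    \label{eq:nc2}
\end{align}
\end{thm}

\begin{cor}
\label{cor:nonconvex}
Under the same hypotheses, \eqref{eq:printed} holds with the optimal value $\alpha=1$.
It holds with $\alpha=\frac12$ whenever $D\ge0$.
In both cases $(d+6)^3$ may be replaced by the smaller number $20d$.
\end{cor}

\begin{proof}
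A minimum is at most an average.
For the first claim, double the right side of \eqref{eq:nc2}, which is nonnegative.
For the second, use $2D\le4D$ in \eqref{eq:nc2}.
\end{proof}

\begin{rem}[Other smoothing distributions]
Lemma~\ref{lem:radius} and Theorems~\ref{thm:convex} and~\ref{thm:nonconvex} use only that $u$ is symmetric and $\E\|u\|^2=d/2$.
They therefore hold unchanged for suitably scaled uniform distributions on a ball, a sphere, or the vertices of a cube, for which the semigroup identity fails.
\end{rem}

\section{Monte Carlo approximation (MC-GSmoothGD)}
\label{sec:mc}

When only values of $f$ are available, the smoothed gradient is sampled.
Let $\delta_\sigma(x;u)$ denote one of
\[
    \frac2\sigma\big(f(x+\sigma u)-f(x)\big)
    \qquad\text{and}\qquad
    \frac1\sigma\big(f(x+\sigma u)-f(x-\sigma u)\big).
\]
Given deterministic positive radii and independent copies $u_{i,n}$ of the Gaussian vector $u$, the iteration is
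\begin{equation}
\label{eq:mc}
    x_i=x_{i-1}-\frac tN\sum_{n=1}^N\delta_{\sigma_i}(x_{i-1};u_{i,n})\,u_{i,n}.
\end{equation}

\begin{thm}[Sampled gradients]
\label{thm:mc}
Let $f$ be $L$-smooth, $N\ge1$, and $0<t<\frac1{2L(d+4)}$, and put $\kappa=1-2Lt(d+4)/N>0$.
The iterates \eqref{eq:mc} satisfy
\begin{equation}
\label{eq:mcbound}
    \kappa\sum_{i=0}^{k-1}\E\|\nabla f(x_i)\|^2
    \le\frac{2\,(f(x_0)-\E f_{\sigma_k}(x_k))}{t}+\frac{Ld}{t}\sum_{i=1}^k\sigma_i^2 .
\end{equation}
\end{thm}

Doubling the nonnegative right side and dividing by $\kappa k$ gives \cite[Theorem~4.2]{SDW}, without the extra summand $L^3t(d+6)^3/(4N)$ in its coefficient of $\sum_i\sigma_i^2$.
Since $x_k$ is random, we read $f_{\sigma_k}(x_k)$ in that theorem as its expectation.

\section{Conclusions}
\label{sec:conclusions}

The analysis of GSmoothGD needs little beyond that of ordinary gradient descent.
For convex objectives, the only addition is monotonicity in the radius, applied to $f$ and to $\frac L2\|\cdot\|^2-f$.
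For non-convex objectives, one also views $\nabla f_\sigma$ as a biased gradient of $f$.
The Gaussian law matters only when the gradient is estimated from function values.

\appendix

\section{Proof of the background result}
\label{app:background}

\subsection*{Proof of Lemma~\ref{lem:radius}}

Let $h$ be convex with at most quadratic growth, and fix $x$.
The function $\sigma\mapsto\E h(x+\sigma u)$ is convex on $\R$, and it is even because $u$ is symmetric.
Hence it is nondecreasing on $[0,\infty)$.
Taking $h=f$ proves the second claim.

For the first, take $h=\frac L2\|\cdot\|^2\pm f$, which is convex because its gradient is monotone.
Then $\E h(x+\sigma u)=\frac L2\|x\|^2+c\sigma^2\pm f_\sigma(x)$.
Thus $c\sigma^2\pm f_\sigma(x)\le c\tau^2\pm f_\tau(x)$ for both signs.
\qed

\section{Proofs of the convergence results}
\label{app:main}

\subsection*{Proof of Theorem~\ref{thm:convex}}

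Subtract a constant from $f$ so that $f(\xs)=0$, and put $\sigma_0=0$ and $r_i=\|x_i-\xs\|^2/(2t)$.
Fix $i\ge1$ and write $g=\nabla f_{\sigma_i}(x_{i-1})$.
By \eqref{eq:taylor} and $Lt\le1$,
\begin{equation}
\label{eq:descent}
    f_{\sigma_i}(x_i)\le f_{\sigma_i}(x_{i-1})-\frac t2\|g\|^2 .
\end{equation}
Expanding the square and using the convexity of $f_{\sigma_i}$,
\begin{equation}
\label{eq:distance}
    r_i-r_{i-1}=\langle g,\xs-x_{i-1}\rangle+\frac t2\|g\|^2
    \le f_{\sigma_i}(\xs)-f_{\sigma_i}(x_{i-1})+\frac t2\|g\|^2 .
\end{equation}
Add $i$ times \eqref{eq:descent} to \eqref{eq:distance}, drop the nonpositive multiple of $\|g\|^2$, and apply Lemma~\ref{lem:radius} at $x_{i-1}$ and at $\xs$:
\begin{align*}
    i f_{\sigma_i}(x_i)+r_i
    &\le(i-1)f_{\sigma_i}(x_{i-1})+r_{i-1}+f_{\sigma_i}(\xs)\\
    &\le(i-1)f_{\sigma_{i-1}}(x_{i-1})+r_{i-1}
      +c\,(i-1)(\sigma_i^2-\sigma_{i-1}^2)_++c\,\sigma_i^2 .
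\end{align*}
This telescopes over $i=1,\dots,k$.
Since $r_k\ge0$, and $f(x_k)\le f_{\sigma_k}(x_k)$ by the lemma, dividing by $k$ gives \eqref{eq:convex}.
\qed

\subsection*{Proof of Theorem~\ref{thm:nonconvex}}

Consider one step $y=x-tg$ with $g=\nabla f_\sigma(x)$.
Put $a=\nabla f(x)$ and $b=L^2d\sigma^2/2$.
By Jensen's inequality,
\begin{equation}
\label{eq:bias}
    \|g-a\|^2\le\E\|\nabla f(x+\sigma u)-\nabla f(x)\|^2\le b .
\end{equation}
By \eqref{eq:taylor} at radius $0$, and since $Lt\le1$ and $2\langle a,g\rangle-\|g\|^2=\|a\|^2-\|g-a\|^2$,
\begin{equation}
\label{eq:biased}
    \frac2t\big(f(x)-f(y)\big)\ge2\langle a,g\rangle-Lt\|g\|^2\ge\|a\|^2-b .
\end{equation}
Summing over $(x,\sigma)=(x_i,\sigma_{i+1})$ for $1\le i\le k$ gives \eqref{eq:nc1}.

For \eqref{eq:nc2}, we claim that
\begin{equation}
\label{eq:smoothedstep}
    \frac2t\big(f_\sigma(x)-f_\sigma(y)\big)\ge\|a\|^2-5b .
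\end{equation}
If $Lt\ge\frac12$, replace $f$ by $f_\sigma$ on the left of \eqref{eq:biased}.
By Lemma~\ref{lem:radius}, this costs at most $4c\sigma^2/t=2b/(Lt)\le4b$.
If $Lt<\frac12$, then by \eqref{eq:taylor} the left side of \eqref{eq:smoothedstep} is at least $\frac32\|g\|^2$.
Young's inequality $\|a\|^2\le\frac32\|g\|^2+3\|g-a\|^2$ and \eqref{eq:bias} then give the claim.

Now sum \eqref{eq:smoothedstep} over the same steps.
Lemma~\ref{lem:radius} gives $f_{\sigma_{i+1}}(x_i)\le f_{\sigma_i}(x_i)+c\,|\sigma_{i+1}^2-\sigma_i^2|$, so the left sides add up to at most $\frac2t(D+cV)$.
This is \eqref{eq:nc2}.
\qed

\subsection*{Proof of Theorem~\ref{thm:mc}}

Condition on the current point $x$, and let $\sigma$ be the radius of the next step.
Keep $a,g,b$ as in the previous proof, and write the step \eqref{eq:mc} as $y=x-t\hat g$.
Gaussian integration by parts gives $2\,\E[u f(x+\sigma u)]=\sigma g$.
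By symmetry, $\E\hat g=g$ for either choice of $\delta=\delta_\sigma(x;u)$.

For either choice, \eqref{eq:taylor} gives $|\delta-2\langle a,u\rangle|\le L\sigma\|u\|^2$.
We use the Gaussian moments
\[
    \E\big[\langle a,u\rangle^2\|u\|^2\big]=\frac{d+2}4\|a\|^2,
    \qquad
    \E\|u\|^6=\frac{d(d+2)(d+4)}8 .
\]
Together with $\delta^2\le8\langle a,u\rangle^2+2L^2\sigma^2\|u\|^4$, they yield
\[
    W:=\E\big[\delta^2\|u\|^2\big]\le2(d+2)\|a\|^2+\frac{(d+2)(d+4)}2\,b .
\]
By independence, $\E\|\hat g\|^2\le\|g\|^2+W/N$.
By induction, every iterate therefore has a finite second moment, so all expectations below are finite.

Apply the first inequality of \eqref{eq:biased} with $\hat g$ in place of $g$, take expectations, and then apply the second.
Since $Lt(d+4)<\frac12$ and $N\ge1$,
\[
    \frac2t\big(f(x)-\E f(y)\big)
    \ge\|a\|^2-b-\frac{LtW}{N}
    \ge\kappa\|a\|^2-\frac{d+6}{4}\,b
    \ge\kappa\|a\|^2-\frac{Ld\sigma^2}{8t},
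\]
where the last step uses $Lt(d+6)<1$.
Take full expectations and sum over the first $k$ steps.
Finally, Lemma~\ref{lem:radius} gives $-f(x_k)\le-f_{\sigma_k}(x_k)+c\sigma_k^2$, which adds $Ld\sigma_k^2/(2t)$ to the bound.
As $\frac18+\frac12\le1$, we obtain \eqref{eq:mcbound}.
\qed

\begin{thebibliography}{99}

\bibitem{AS}
A.~Ajalloeian and S.~U.~Stich.
On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem{BG}
N.~Bansal and A.~Gupta.
Potential-function proofs for first-order methods.
arXiv:1712.04581, 2017.

\bibitem{BCCS}
A.~S.~Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg.
A theoretical and empirical comparison of gradient approximations in derivative-free optimization.
\emph{Foundations of Computational Mathematics}, 22:507--560, 2022.

\bibitem{BCS}
A.~S.~Berahas, L.~Cao, and K.~Scheinberg.
Stochastic and noisy oracles in smooth continuous optimization.
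arXiv:2610.41086, 2026.

\bibitem{AST}
A.~d'Aspremont, D.~Scieur, and A.~Taylor.
Acceleration methods.
arXiv:2101.09545, 2021.

\bibitem{DBW}
J.~C.~Duchi, P.~L.~Bartlett, and M.~J.~Wainwright.
Randomized smoothing for stochastic optimization.
\emph{SIAM Journal on Optimization}, 22(2):674--701, 2012.

\bibitem{IWIT}
H.~Iwakiri, Y.~Wang, S.~Ito, and A.~Takeda.
Single loop Gaussian homotopy method for non-convex optimization.
\emph{Advances in Neural Information Processing Systems}, 35:7065--7076, 2022.

\bibitem{MZ}
B.~Miasojedow and K.~Zakrzewski.
Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives.
arXiv:2612.07387, 2026.

\bibitem{NS}
Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
\emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem{SDW}
A.~Starnes, A.~Dereventsov, and C.~Webster.
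Gaussian smoothing gradient descent for minimizing functions (GSmoothGD).
arXiv:2311.00521, 2023. Numbering refers to the version of March 2024.

\bibitem{SW}
A.~Starnes and C.~Webster.
Improved performance of stochastic gradients with Gaussian smoothing.
arXiv:2311.00531, 2023.

\bibitem{SZRW}
A.~Starnes, G.~Zhang, V.~Reshniak, and C.~Webster.
Anisotropic Gaussian smoothing for gradient-based optimization.
arXiv:2411.11747, 2024.

\end{thebibliography}

\end{document}
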